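# Optimal steady-state bounds for stochastic networked epidemic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state bounds for networked epidemics are usually derived from mean-field equations, which ignore correlations between individuals. We remove this approximation for a class of monotone susceptible-infected-susceptible (SIS) processes on arbitrary weighted directed networks with bounded total rates. The class includes the contact process and higher-order contagion. Let $\lambda$ scale the infection rates, and let $\sigma(\lambda)$ be the infimum over the nodes of the probability of being susceptible in the maximal steady state. We prove that $\lambda\sigma(\lambda)$ is nonincreasing wherever the disease is endemic. Hence $\sigma\le 1/R_0$, where $R_0$ is the ratio of $\lambda$ to the exact endemic threshold. This monotonicity is the only constraint: every curve obeying it is a limit, at its continuity points, of the curves of pairwise SIS processes on infinite directed networks. The underlying inequality also holds at finite times, where it gives a version of the bound for finite networks and a criterion for exponential decay. For pairwise infection started with all nodes infected, the scalar SIS equation bounds the infimum of the susceptible probabilities at all times. With temporary immunity, no bound of order $1/\lambda$ holds on networks of bounded degree.

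## 1 Introduction

In the scalar SIS model, the susceptible proportion at the endemic state is the reciprocal of the basic reproduction number $R_0$. Khong and Su [13] showed that a form of this relation holds for a wide class of deterministic networked models: if the susceptible proportions converge, then at least one of the limits is at most $1/R_0$. The distance from the epidemic threshold therefore forces a definite level of penetration somewhere in the network. Related deterministic models have since been studied in [2, 7].

These models are mean-field approximations of stochastic processes. When individuals have few contacts, or meet in small groups, the approximation misplaces the threshold. For SIS processes it overestimates infection [16], so it yields conditions for extinction [6] but no guarantee of penetration. On the line $\mathbb Z$ with unit recovery rate, for instance, the mean-field reproduction number is $2\lambda$, whereas the exact process dies out for every $\lambda<1$ [15, Chapter VI]. The meaningful question is whether the bound of [13] holds for the exact process when $R_0$ is measured from the exact threshold.

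The known results of this kind concern pairwise infection on networks in which all nodes look alike. Lower bounds on prevalence that are linear near the threshold were proved for $\mathbb Z^d$ in [3] and for transitive graphs in [1]. The closest work is that of Swart [17]. For translation-invariant rates on a countable group, he proved that the prevalence is at least $\phi(1-1/R_0)$, where $\phi(y)=y-y^2/2+O(y^3)$ and $\phi<1-e^{-2}$. Analogous bounds for percolation appear in [4, 5]. Exponential decay below the threshold is known in these settings, and for attractive cellular automata on $\mathbb Z^d$ [10].

This paper determines, up to limits, all the ways in which the steady state of the worst-affected nodes can depend on the transmission level. It covers monotone SIS processes in which each elementary event requires one designated node to be infected, and it assumes no symmetry or connectivity. We show that multiplying the infection rates of an endemic process by $R\geq1$ divides the infimum of the susceptible probabilities by at least $R$ (Theorem 2). The bound $1/R_0$ follows. Conversely, every curve with this property can be approximated by pairwise models (Theorem 5). To our knowledge, the monotonicity is new even for the contact process on $\mathbb Z^d$.

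The same inequality controls finite times and finite networks (Theorem 3 and its corollaries). For pairwise infection, the scalar SIS equation bounds the whole transient from the fully infected state (Theorem 4). The restriction to SIS dynamics matters. The bound fails for exact processes with temporary immunity (Proposition 1), although [13] obtains it for the corresponding deterministic models.

The method builds on three earlier ideas. Swart [17] applies a convex function to a harmonic function of the dual process and pays for the convexity by changing the rates. Vanneuville [19, 20] uses positive correlations to bound the effect of one step of a percolation exploration, and compares powers of disconnection probabilities at different parameters. Gray [8] gave a duality for monotone systems that need not be additive. Our observation is that, for a power of the susceptible probability, the costs of infection and recovery balance at exactly the mean-field value.

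Section 2 collects notation and two standard lemmas, and Section 3 states the problem. The general results are proved in Section 4. Section 5 treats pairwise models, Section 6 discusses higher-order infection and immunity, and Section 7 concludes.

## 2 Notation and preliminaries

### 2.1 Configurations and rules

Let $\mathcal V$ be a finite or countable set of nodes and let $\Omega=\{0,1\}^{\mathcal V}$, ordered componentwise. In a configuration $x\in\Omega$, node $i$ is infected if $x_i=1$ and susceptible otherwise. An event $B\subseteq\Omega$ is *decreasing* if $x\le y$ and $y\in B$ imply $x\in B$. Let $\mathcal D$ be the countable family of decreasing events that depend on finitely many coordinates.

A *rule* $e$ consists of a rate $r_e>0$ and an order-preserving map $m_e:\Omega\to\Omega$ that reads and alters only the coordinates in a finite set $\mathcal V_e$. We consider countable families of rules with bounded total rates, in the sense that

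$$
\sup_{i\in\mathcal V}\ \sum_{e:\ m_e\text{ can alter }x_i} r_e|\mathcal V_e|<\infty. \tag{1}
$$

The rules fire according to independent Poisson processes with rates $r_e$, and a firing of $e$ replaces $x$ by $m_e(x)$. This defines a Markov process $X(t)$ [18, Chapter 4]. Throughout, all nodes are infected at time $0$. Any other initial condition gives a smaller process.

### 2.2 Duality and correlations

Reading the firings backwards in time gives a Markov chain $B_t$ on $\mathcal D$ that jumps from $B$ to $m_e^{-1}B$ at rate $r_e$; compare [8]. Its generator is

$$
\mathcal Lf(B)=\sum_e r_e\big(f(m_e^{-1}B)-f(B)\big).
$$

If $B$ depends on $N$ coordinates, then (1) bounds both the jump rate and the mean growth rate of $N$ by a constant multiple of $N$. The chain is therefore nonexplosive. A decreasing event contains the fully infected configuration only if it equals $\Omega$, so

$$
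q_t(B):=\mathbb P(X(t)\in B)=\mathbb P(B_t=\Omega\mid B_0=B).
$$

Since $\Omega$ is absorbing, $q_t$ increases to a limit $q_\infty$. The backward equations read

$$
\partial_tq_t=\mathcal Lq_t,\qquad \mathcal Lq_\infty=0. \tag{2}
$$

**Lemma 1.** *Suppose that each rule satisfies either $m_e(x)\ge x$ for all $x$ or $m_e(x)\le x$ for all $x$. Then $q_t(B\cap B')\ge q_t(B)q_t(B')$ for all $B,B'\in\mathcal D$ and $t\in[0,\infty]$.*

*Proof.* Harris's theorem [9] states that a monotone Markov chain on a finite partially ordered set preserves positive correlations if it jumps only between comparable states. This proves the claim for finitely many rules and finite $t$. The dual chain uses finitely many rules in finite time, so the general case follows by taking limits. ∎

**Lemma 2.** *Let $\mathcal D'\subseteq\mathcal D$ contain $\Omega$ and be closed under the jumps of the dual chain. Let $f:[0,\infty)\times\mathcal D'\to[0,1]$ be continuously differentiable in time, with $f(0,\Omega)=1$ and $\partial_tf\ge\mathcal Lf$. Then $q_t(B)\le f(t,B)$ for all $t\ge0$ and $B\in\mathcal D'$.*

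*Proof.* Let $J(B)$ be the total rate of the rules that change $B$. Integrating the differential inequality gives

$$
f(t,B)\ge e^{-J(B)t}f(0,B)+\int_0^te^{-J(B)u}\sum_{e:\,m_e^{-1}B\ne B}r_ef(t-u,m_e^{-1}B)\,du .
$$

By induction on $k$, $f(t,B)$ is at least the probability that the chain started at $B$ reaches $\Omega$ by time $t$ in at most $k$ jumps. Let $k\to\infty$. ∎

## 3 Problem formulation

The epidemic models in Sections 4, 5 and 6.1 are families of rules that satisfy (1) and the following two assumptions.

**Assumption 1.** Each rule is either an *infection rule*, with $m_e(x)\ge x$ for all $x$, or a *recovery rule*, with $m_e(x)\le x$ for all $x$.

**Assumption 2.** Each rule $e$ has a node $j_e$, called its *source*, such that $m_e(x)=x$ whenever $x_{j_e}=0$.

The basic example is the *pairwise model*, or contact process. Its infection rules $x_i\mapsto\max\{x_i,x_j\}$ have rate $w_{ij}$ and source $j$. Its recovery rules $x_i\mapsto0$ have rate $\gamma_i>0$ and source $i$. Condition (1) says that $\sup_i(\gamma_i+\sum_jw_{ij})<\infty$.

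For $\lambda>0$, multiply the rate of every infection rule by $\lambda$. Write $\mathcal L_\lambda$ and $q^\lambda_t$ for the resulting objects. For $t\in[0,\infty]$, put

$$
s_i(\lambda,t):=q_t^\lambda(\{x_i=0\}),\qquad \sigma(\lambda,t):=\inf_{i\in\mathcal V}s_i(\lambda,t).
$$

Both quantities are nondecreasing in $t$. They are nonincreasing in $\lambda$, because extra firings of infection rules can only increase $X(t)$. The susceptible probabilities in the maximal steady state are $\bar s_i(\lambda):=s_i(\lambda,\infty)$, and we write $\sigma(\lambda):=\inf_i\bar s_i(\lambda)$.

The disease is *endemic* if $\sigma(\lambda)<1$. With $\inf\emptyset=\infty$, define

$$
\lambda_c:=\inf\{\lambda>0:\sigma(\lambda)<1\},\qquad R_0:=\lambda/\lambda_c .
$$

Thus $R_0$ is the factor by which transmission exceeds its critical level. The spectral radius used in [13] has the same meaning for deterministic models.

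We also need the threshold for extinction uniformly over the nodes,

$$
\lambda_*:=\inf\Big\{\lambda>0:\lim_{t\to\infty}\sigma(\lambda,t)<1\Big\}\le\lambda_c .
$$

The two thresholds agree if the model is *homogeneous*, meaning that $s_i(\lambda,t)$ does not depend on $i$.

Our objective is to determine which curves $\lambda\mapsto\sigma(\lambda)$ can occur. On a finite network the pairwise process eventually dies out, so there we seek the corresponding bounds at finite times.

## 4 Monotone stochastic systems

### 4.1 Comparison of transmission levels

All results of this section follow from one inequality, which holds at every node.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\lambda>0$, $R\ge1$ and $t_0\in[0,\infty]$, and suppose that $\sigma_0:=\sigma(\lambda,t_0)\in(0,1)$. Define*

$$
\kappa:=1+\frac{\log R}{\log(1/\sigma_0)},\qquad\text{so that}\qquad \sigma_0^\kappa=\frac{\sigma_0}{R}.
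$$

*Then, for all $i\in\mathcal V$ and $t\in[0,\infty]$,*

$$
s_i(R\lambda,t)\le s_i(\lambda,t_0+Rt)^\kappa. \tag{3}
$$

*Proof.* Fix $\tau\in[t_0,\infty]$ and write $q=q^\lambda_\tau$. Then $q(\{x_j=0\})\ge\sigma_0$ for every $j$. Let $B\in\mathcal D$ be nonempty. It contains the event that some finite set of nodes is susceptible, so $q(B)>0$ by Lemma 1. For each rule, set

$$
y_e:=q(m_e^{-1}B)/q(B).
$$

By Assumption 2,

$$
B\cap\{x_{j_e}=0\}=m_e^{-1}B\cap\{x_{j_e}=0\}.
$$

Applying Lemma 1 to each side gives $\sigma_0q(B)\le q(m_e^{-1}B)$ and $\sigma_0q(m_e^{-1}B)\le q(B)$. Moreover, $m_e^{-1}B\subseteq B$ for an infection rule, and the reverse inclusion holds for a recovery rule. Hence

$$
y_e\in[\sigma_0,1]\ \text{ for infection rules},\qquad y_e\in[1,1/\sigma_0]\ \text{ for recovery rules}.
$$

The chords of the convex function $y\mapsto y^\kappa$ over these two intervals have slopes

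$$
a:=\frac{1-\sigma_0^\kappa}{1-\sigma_0}=\frac{1-\sigma_0/R}{1-\sigma_0}
\qquad\text{and}\qquad
\frac{\sigma_0^{-\kappa}-1}{\sigma_0^{-1}-1}=\frac{R-\sigma_0}{1-\sigma_0}=Ra .
$$

Thus $y_e^\kappa-1\le a(y_e-1)$ for infection rules, and $y_e^\kappa-1\le Ra(y_e-1)$ for recovery rules. Summing over the two types of rule,

$$
\begin{aligned}
\mathcal L_{R\lambda}(q^\kappa)(B)
&=q(B)^\kappa\Big[R\lambda\sum_{\rm inf}r_e(y_e^\kappa-1)+\sum_{\rm rec}r_e(y_e^\kappa-1)\Big]\\
&\le Ra\,q(B)^\kappa\Big[\lambda\sum_{\rm inf}r_e(y_e-1)+\sum_{\rm rec}r_e(y_e-1)\Big]\\
&=Ra\,q(B)^{\kappa-1}\,\mathcal L_\lambda q(B).
\end{aligned} \tag{4}
$$

Both sides vanish if $B$ is empty.

Put $c:=Ra/\kappa$ and $f(t,B):=q^\lambda_{t_0+ct}(B)^\kappa$. If $t_0=\infty$, then $f$ does not depend on $t$. In either case, (2) and (4) give $\partial_tf\ge\mathcal L_{R\lambda}f$. Since $f(0,\Omega)=1$, Lemma 2 yields $q_t^{R\lambda}\le(q^\lambda_{t_0+ct})^\kappa$.

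Finally, $a\le\kappa$ by convexity, so $c\le R$. As $q^\lambda_\tau$ is nondecreasing in $\tau$, this proves (3) for finite $t$. The case $t=\infty$ follows by taking limits. ∎

### 4.2 Bound on equilibrium

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Then $\lambda\sigma(\lambda)$ is nonincreasing on the set $\{\lambda:\sigma(\lambda)<1\}$. Moreover,*

$$
\inf_{i\in\mathcal V}\bar s_i(\lambda)\le\frac{\lambda_c}{\lambda}=\frac1{R_0}. \tag{5}
$$

*Proof.* Suppose $\sigma(\lambda)<1$ and let $R\ge1$. If $\sigma(\lambda)=0$, then $\sigma(R\lambda)=0$. Otherwise, take $t_0=t=\infty$ in (3) and pass to the infimum over $i$. This gives

$$
\sigma(R\lambda)\le\sigma(\lambda)^\kappa=\sigma(\lambda)/R,
$$

which is the first claim.

Inequality (5) is trivial if $\lambda\le\lambda_c$. If $\lambda_c<\mu<\lambda$, then $\lambda\sigma(\lambda)\le\mu\sigma(\mu)\le\mu$. Let $\mu\downarrow\lambda_c$. ∎

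**Remark 1.** Theorem 2 gives an eradication rule that requires no knowledge of the network. If $\bar s_i(\lambda)\ge\alpha>0$ for all $i$, then the disease is not endemic at level $\alpha\lambda$. Otherwise we would have $\sigma(\lambda)\le\alpha\sigma(\alpha\lambda)<\alpha$.

**Remark 2.** Imported infections give finite networks a nontrivial steady state. They are described by rules $x_i\mapsto1$, which have no source. For these rules $y_e\in[0,1]$, so $y_e^\kappa-1\le y_e-1$. Hence (4) and (3) remain valid if the importation rates are multiplied by $(R-\sigma_0)/(1-\sigma_0)$ when the other infection rates are multiplied by $R$. With $t_0=\infty$, this change divides $\inf_i\bar s_i$ by at least $R$. In the scalar model $\dot S=(1-S)(\gamma-\beta S)-hS$, the same change divides the equilibrium by exactly $R$.

### 4.3 Exponential decay and finite networks

If every susceptible probability exceeds $1/R$ by a fixed margin at a single time, then dividing transmission by $R$ forces exponential decay. The constants do not otherwise depend on the network.

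**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $R>1$ and $0<t<\infty$, and suppose that $\sigma(R\lambda,t)=R^{-\eta}$ with $\eta<1$. Then*

$$
1-s_i(\lambda,t+kRt)\le\eta^{k+1}\log R
$$

*for all $i\in\mathcal V$ and all integers $k\ge0$.*

*Proof.* Put $L(\tau):=-\log\sigma(\lambda,\tau)$. By monotonicity, $L(t_0)\le\eta\log R$ for all $t_0\ge t$. If $L(t_0)>0$, then (3) gives $\kappa L(t_0+Rt)\le\eta\log R$, where $\kappa\ge(\log R)/L(t_0)$. Therefore

$$
L(t_0+Rt)\le\eta L(t_0),
$$

and this also holds if $L(t_0)=0$. Iterate from $t_0=t$ and use $1-s\le-\log s$. ∎

**Corollary 1.** *If $\lambda<\lambda_*$, then $\sup_i(1-s_i(\lambda,t))$ decays exponentially in $t$. If $\lambda>\lambda_*$, then $\sigma(\lambda,t)\le\lambda_*/\lambda$ for every finite $t$.*

*Proof.* In the first case, choose $R>1$ with $R\lambda<\lambda_*$ and then $t$ with $\sigma(R\lambda,t)>1/R$. Theorem 3 applies. In the second case, suppose that $\sigma(\lambda,t)>\mu/\lambda$ for some $\mu\in(\lambda_*,\lambda)$. Theorem 3 with $R=\lambda/\mu$ gives uniform decay at level $\mu$, which contradicts $\mu>\lambda_*$. ∎

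The next result is the counterpart of (5) for a finite network without importation.

**Corollary 2.** *Let $|\mathcal V|=n$, let $R>1$, and let $\bar T$ be the mean extinction time at level $\lambda$. For $0<t<\bar T$,*

$$
\min_is_i(R\lambda,t)\le R^{-1+\varepsilon},\qquad \varepsilon:=\frac{Rt\,(1+\log(nR))}{\bar T-t}.
$$

*Proof.* We may assume that $\sigma(R\lambda,t)=R^{-\eta}$ with $\eta<1$. By Theorem 3 and a union bound, the process at level $\lambda$ survives beyond time $t+kRt$ with probability at most $nR\,\eta^{k+1}$. Since $\bar T>t$, it follows that $\eta>0$, and

$$
\bar T\le t+Rt\int_0^\infty\min\{1,nR\,\eta^u\}\,du=t+Rt\,\frac{1+\log(nR)}{\log(1/\eta)} .
$$

Hence $\eta\ge e^{-\varepsilon}\ge1-\varepsilon$. ∎

In particular, fix $R$ and suppose that the epidemic still lasts much longer than $\log n$ after transmission is divided by $R$. Then the original epidemic satisfies $\min_is_i\le1/R+o(1)$ at all times of smaller order than $\bar T/\log n$.

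## 5 Pairwise epidemic models

For the pairwise model, the events $\{x_i=0\text{ for all }i\in A\}$ with $A$ finite form a family closed under the dual jumps. We identify such an event with $A$ and call the nodes of $A$ *active*. An active node $i$ activates $j$ at rate $\lambda w_{ij}$ and becomes inactive at rate $\gamma_i$. The empty set corresponds to $\Omega$. Thus $\bar s_i$ is the probability that the dual process started from $\{i\}$ dies out.

### 5.1 Bound on transients

Let $\gamma:=\sup_i\gamma_i$. For $R>0$, let $S_R$ solve the scalar SIS equation with reproduction number $R$ and a fully infected initial state:

$$
\dot S=\gamma(1-S)(1-RS),\qquad S(0)=0. \tag{6}
$$

**Theorem 4.** *Consider a pairwise model, and let $\mu\in(0,\infty)$ satisfy $\mu\ge\lambda_*$. Then, for all $\lambda>0$ and finite $t\ge0$,*

$$
\inf_is_i(\lambda,t)\le S_{\lambda/\mu}(t).
$$

*In particular, $\inf_is_i(\lambda,t)\le S_{R_0}(t)$ whenever $0<\lambda_c<\infty$.*

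*Proof.* Since $S_R(t)$ is continuous in $R$, we may assume that $\mu>\lambda_*$. Put $R:=\lambda/\mu$ and $p(\tau):=1-\sigma(\mu,\tau)$. Then $p$ decreases to a positive limit. Fix a finite $t_0$, and for $\tau\ge t_0$ let

$$
H_\tau(A):=\frac{1-q^\mu_\tau(A)}{p(t_0)} .
$$

The increments $\delta_j^+:=H_\tau(A\cup\{j\})-H_\tau(A)$ and $\delta_i^-:=H_\tau(A)-H_\tau(A\setminus\{i\})$ lie in $[0,1]$. For $i\in A$, the number $p(t_0)\delta_i^-$ is the probability that $i$ is the only infected node of $A$. These events are disjoint, so $\sum_{i\in A}\delta_i^-\le H_\tau(A)$. Define

$$
U:=\mu\sum_{i\in A}\sum_jw_{ij}\delta_j^+,\qquad D:=\sum_{i\in A}\gamma_i\delta_i^-\le\gamma H_\tau(A).
$$

By (2), $\partial_\tau H_\tau(A)=U-D$.

Let $S$ solve the differential equation in (6) with $0<S(0)<\min\{1,1/R\}$. It stays in this interval. Define $\tau(t)$ by

$$
\tau(0)=t_0,\qquad\dot\tau=\frac{R(1-S)}{\log(1/S)}\le R,
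$$

and put $f(t,A):=S(t)^{H_{\tau(t)}(A)}$. For $\delta\in[0,1]$, convexity gives $S^\delta-1\le\delta(S-1)$ and $S^{-\delta}-1\le\delta(S^{-1}-1)$. Therefore

$$
\begin{aligned}
\frac{\mathcal L_\lambda f}{f}&\le-R(1-S)U+\frac{1-S}{S}D\\
&=-R(1-S)(U-D)+\frac{(1-S)(1-RS)}{S}D\\
&\le\dot\tau\,(U-D)\log S+\frac{\dot S}{S}H_{\tau(t)}(A)=\frac{\partial_tf}{f}.
\end{aligned}
$$

As $f(0,\emptyset)=1$, Lemma 2 applies. Taking $A=\{i\}$ and passing to the infimum over $i$, we obtain

$$
\sigma(\lambda,t)\le S(t)^{p(t_0+Rt)/p(t_0)}.
$$

The exponent tends to $1$ as $t_0\to\infty$. Now let $S(0)\downarrow0$. ∎

**Example 1.** Consider a homogeneous pairwise model with $\gamma_i=1$, $\sum_jw_{ij}=w$ and $\lambda_c<\infty$, such as the contact process on $\mathbb Z^d$. Equation (2) and Lemma 1 give $1-\bar s\le\lambda w\,\bar s(1-\bar s)$. Together with (5), this shows that whenever the disease is endemic,

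$$
\frac1{\lambda w}\le\bar s\le\frac{\lambda_c}{\lambda}.
$$

The susceptible probability thus lies between the reciprocals of the mean-field and exact reproduction numbers. At $\lambda=\lambda_c$, Theorem 4 shows that the prevalence at time $t$ is at least $1/(1+t)$.

### 5.2 Attainable equilibria

The next result is a converse to Theorem 2. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 5.** *For every model satisfying Assumptions 1 and 2, there is a nondecreasing function $g:(0,\infty)\to[0,\infty]$ such that*

$$
\sigma(\lambda)=\min\Big\{1,\frac1{\lambda g(\lambda)}\Big\}. \tag{7}
$$

*Conversely, for every such $g$ there is a sequence of pairwise models on infinite directed networks whose curves $\sigma$ converge to the right-hand side of (7) at every continuity point of $g$.*

*Proof.* For the first claim, set $g=0$ where $\sigma=1$ and $g(\lambda)=1/(\lambda\sigma(\lambda))$ elsewhere. This function is nondecreasing by Theorem 2.

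For the converse, we describe networks through their dual processes. A *link* from $i$ to $j$ of weight $w_{ij}$ allows $i$ to activate $j$.

*Step 1: gates.* A gate consists of an entry and an exit, joined by $M$ internally disjoint directed paths. Each path has $d\ge2$ links of weight $\epsilon$. The entry and the internal nodes have recovery rate $1$. Let $\pi(\lambda)$ be the probability that the dual process started from the entry reaches the exit.

The entry stays active for a standard exponential time $T$. Given $T$, the paths act independently. Each reaches the exit with probability between

$$
(1-e^{-\lambda\epsilon T})\Big(\frac{\lambda\epsilon}{1+\lambda\epsilon}\Big)^{d-1}\qquad\text{and}\qquad T(\lambda\epsilon)^d .
$$

The lower bound follows only the first activation of each node. The upper bound is a bound on the expected number of transmissions along the last link.

Fix $\mu>0$, take $M=\lceil(\mu\epsilon)^{-d}\rceil$ and let $\epsilon\to0$. Then

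$$
\pi(\lambda)\to1-\mathbb E\,e^{-T(\lambda/\mu)^d}=\frac{\lambda^d}{\lambda^d+\mu^d}.
$$

As $d\to\infty$, this tends to $1$ for $\lambda>\mu$ and to $0$ for $\lambda<\mu$.

*Step 2: a tree of gates.* Fix finitely many gate types, with probabilities $\pi_k$, and numbers $c_k\ge0$. Put $G(\lambda):=\sum_kc_k\pi_k(\lambda)$.

For an integer $N$, build a network recursively from a root *hub*. Every hub has recovery rate $1$ and has $N$ gates of each type $k$. It is linked to the entry of each such gate with weight $c_k/N$, and the exit of each gate is a new hub. Multiply by $N$ all link weights inside the gates and the recovery rates of all nodes other than hubs. This does not change $\pi_k$, and (1) holds for each $N$. We claim that, for every $\lambda$,

$$
\sigma(\lambda)\to\min\{1,1/(\lambda G(\lambda))\}\qquad\text{as }N\to\infty. \tag{8}
$$

*Step 3: the upper bound in (8).* Follow an activated hub until its next recovery. For each gate entered in this period, follow only the descendants of the first entry, and call the exit a child of the hub if they reach it. Different hubs use disjoint sets of Poisson processes. We therefore obtain a Galton–Watson process with offspring generating function

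$$
\varphi_N(y)=\mathbb E\prod_k\Big(1-(1-y)(1-e^{-\lambda c_kT/N})\pi_k\Big)^N\longrightarrow\frac1{1+\lambda G(1-y)} .
$$

If it survives, then so does the dual process, by nonexplosion. Suppose that $\lambda G>1$ and $1/(\lambda G)<y<1$. Then $\varphi_N(y)<y$ for large $N$, so every hub has $\bar s\le y$. This proves the upper bound, which is trivial when $\lambda G\le1$.

*Step 4: the lower bound in (8).* All entries of type $k$ have the same value of $\bar s$, say $y_k$. Put $F:=\lambda\sum_kc_k(1-y_k)$, which is bounded in $N$.

Start the dual process from a node $v$. Let $\Theta_v$ be the total time for which the exit of its gate is active. If $v$ is a hub, let $\Theta_v$ be its own active time. Given $\Theta_v$, this hub makes independent Poisson numbers of transmissions to the entries of the different types, with means $\lambda c_k\Theta_v$.

Condition on these transmissions. The descendants of one of type $k$ die out with probability $y_k$. All these extinction events are decreasing in the firings of the links and increasing in the firings of the recovery rules. By the Harris–FKG inequality for Poisson processes [14, Theorem 20.4], the probability that they all occur is at least the product of their probabilities. Hence

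$$
\bar s_v\ge\mathbb E\,e^{-F\Theta_v}.
$$

Let $\pi_v$ be the probability that the exit is reached from $v$, with $\pi_v=1$ for a hub. If the exit is not reached, then $\Theta_v=0$. Otherwise, its first active period is a standard exponential variable, independent of the evolution of the other nodes of the gate. Those nodes are all inactive after a time of order $1/N$. So $\Theta_v$ equals this first period, except with probability $o(1)$. There are finitely many types of node, and thus

$$
1-\bar s_v\le\pi_v\frac F{1+F}+o(1)\qquad\text{uniformly in }v. \tag{9}
$$

Applying (9) to the entries gives $F\le\lambda GF/(1+F)+o(1)$. Hence $\limsup F\le\max\{0,\lambda G-1\}$. Substituting this into (9) completes the proof of (8).

*Step 5: approximation.* Choose a countable dense set $\Lambda$ of continuity points of $g$. On $\Lambda$, the function $g$ is a pointwise limit of finite sums $\sum_kc_k\mathbf 1\{\lambda>\mu_k\}$ with $c_k\ge0$ and $\mu_k\notin\Lambda$. Step 1, (8) and a diagonal argument give models whose curves converge to (7) on $\Lambda$. All the curves are monotone, so the convergence extends to every continuity point of $g$. ∎

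**Remark 3.** Take $g\equiv1$. The resulting models satisfy $\sigma(\lambda)\to1/\lambda$ for every $\lambda>1$, and hence $\limsup\lambda_c\le1$. By (5), also $\liminf\lambda_c\ge1$. The bound (5) is therefore optimal at every value $R_0>1$.

## 6 Further epidemic models

### 6.1 Higher-order SIS models

Section 4 does not require infection to be additive over contacts. Let $K$ be a nonempty finite set of nodes. Each of the following rules satisfies Assumptions 1 and 2.

- Joint infection by a group, $x_i\mapsto\max\{x_i,\prod_{j\in K}x_j\}$, as in simplicial contagion [11]. Any node of $K$ serves as the source.
- Simultaneous infection of all nodes of $K$ by one infected source, as at a gathering.
- Recovery that is hindered by other infections, $x_i\mapsto\min\{x_i,\psi(x)\}$, where $\psi$ is nondecreasing, takes values in $\{0,1\}$ and depends on finitely many nodes. The source is $i$.

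Theorems 1–3 hold for any combination of these rules with pairwise ones, subject to (1). Higher-order interactions can change the nature of the epidemic transition [11]. Nevertheless, Theorem 5 shows that every curve $\sigma$ they produce is a limit of curves produced by pairwise infection.

### 6.2 SIRS and SEIRS models

We now leave the class of Section 3. Let each node pass through the compartments

$$
\mathsf S\to\mathsf I_1\to\dots\to\mathsf I_k\to\mathsf R\to\mathsf S .
$$

All transitions except the first have fixed positive rates, common to the nodes. Vital dynamics may also return a node to $\mathsf S$ from any compartment at a fixed rate. The infection rate of a node is bounded, and vanishes unless one of its in-neighbours is in some $\mathsf I_l$. This describes the stochastic counterparts of the SIRS and SEIR models with vital dynamics in [12, 13].

**Proposition 1.** *Suppose that every node has at most $d$ in-neighbours. There is a constant $c>0$, independent of the infection rates, such that every node is susceptible with probability at least $c$ in every stationary distribution.*

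*Proof.* Drive all transitions other than infection by independent Poisson clocks. Fix a node $i$, put $T:=(d+1)(4k+3)$, and divide $[0,T]$ into unit intervals. Consider the event that the following all hold.

- No clock that leads an in-neighbour of $i$ to $\mathsf S$ rings in $[0,T]$.
- For each in-neighbour, every clock along $\mathsf I_1\to\dots\to\mathsf R$ rings in each unit interval.
- For $i$, every clock along $\mathsf I_1\to\dots\to\mathsf R\to\mathsf S$ rings in each unit interval.

Its probability is at least some $c_0>0$ that does not depend on the infection rates.

On this event, each in-neighbour is infectious during at most one time interval, of length at most $2k$. Hence $[0,T]$ contains an interval of length $2k+3$ during which $i$ cannot be infected. Node $i$ reaches $\mathsf S$ within the first $2k+2$ time units of this interval and stays there for at least one unit. By stationarity, $T\,\mathbb P(i\text{ is susceptible})\ge c_0$. ∎

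For these processes on networks of bounded degree, (5) therefore fails for large $\lambda$, whatever finite value is assigned to $\lambda_c$.

## 7 Conclusion

For monotone SIS processes whose rules each have a source, the penetration bound $1/R_0$ holds without a mean-field approximation, once $R_0$ is measured from the exact threshold. It follows from the monotonicity of $\lambda\sigma(\lambda)$, which characterises the possible steady-state curves up to limits. The same comparison gives explicit bounds for finite networks. For pairwise infection, the scalar SIS equation also bounds the transient from the fully infected state.

The bounds concern the worst-affected nodes, and describe the whole population only in homogeneous models. They do not compute $\lambda_c$. It remains open which curves can be attained on undirected networks, and which measure of transmission, if any, controls penetration in exact models with temporary immunity.
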